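# A Sharp Overshoot Bound for a Class of Tuning-Free Distributed Least Squares Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed least squares algorithm of Wang, Zhou, Mou and Corless converges on every connected undirected network, from every initial state, without tuning. We show that such a guarantee forces large transients. Consider any anonymous, linear, time-invariant update with network-independent coefficients whose states stay bounded and whose estimates reach the solution from every initial state. For every $\varepsilon>0$ and all large $m$, there are a 3-regular network of at most $m$ agents and equations $x=b_i$, $|b_i|\le1$, for which some estimate exceeds $m^{\gamma-\varepsilon}$ in magnitude, where $\gamma=(2-\sqrt2)/4$. The same holds for $C^2$ nonlinear updates started at rest whose states converge exponentially, uniformly on bounded sets.

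The exponent is sharp. With stochastic weights and damping parameter $c\ge2$, the algorithm of Wang et al. attains it when all local Gram matrices agree. When they differ, that algorithm can overshoot by order $\sqrt m$ on a perfectly conditioned problem. A nonlinear modification with $O(n^2)$ states per agent, for $n$ unknowns, restores the exponent $\gamma$ for all data satisfying a known conditioning bound.

## 1 Introduction

Distributed algorithms for linear equations allow a network of agents, each holding a few of the equations, to find a common solution by communicating with neighbors. For consistent equations this can be done by local projection and averaging [2]. Inconsistent equations call for a least squares solution, which is commonly obtained by adding an integrator to each agent [3–5]. Discretizing these methods usually introduces a step size that must suit the network. Wang, Zhou, Mou and Corless [1] removed this requirement. Their update converges exponentially on every fixed, connected, undirected network, and it needs no identifiers, no knowledge of the network size and no special initial state.

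Their analysis concerns eigenvalues, so it leaves open how far an individual estimate strays before it converges. This matters whenever estimates are used during the computation. Known limitations of distributed algorithms address other quantities, such as the convergence time of single-state averaging [6], the number of states [7], and the loss of stability of high-order consensus in large networks [8]. The closest structural results are the second-order consensus estimator identified inside linear optimization algorithms in [9], and the conflict between recovery from arbitrary states and internal stability described for single-Laplacian methods in [10]. Concerning transients, Gregorio and Mugnolo [11] showed that the flow $e^{-tL^2}$ of a connected unweighted graph is a contraction in the maximum norm only if the graph is complete. We know of no earlier overshoot bound that grows with the network size and applies to a whole class of least squares algorithms.

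This paper determines the optimal growth exponent of the overshoot for the anonymous, tuning-free updates specified in Section 3. It is
$$\gamma=\frac{2-\sqrt2}{4}=0.146\ldots$$
Each such update has a slow mode that becomes unstable for some complex "Laplacian eigenvalue" with argument at most slightly above $\pi/4$. Undirected networks have real spectra, but they can imitate such an eigenvalue in the maximum norm with error close to $m^{-\gamma}$, where $1-2\gamma=\sin(\pi/4)$.

Several tools are borrowed. The angle $\arcsin|1-2/p|$ for symmetric Markov generators on $\ell^p$ is due to Liskevich and Perelmuter [12], and we use the elementary argument of [13]. The networks in the lower bound are finite, degree-three counterparts of the continuous examples showing that this angle is optimal [14, 15]. Inferring transient growth from approximate eigenvectors is standard [16], and linearization was used for an averaging lower bound in [6].

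Section 2 defines the overshoot, Section 3 describes the updates, and Section 4 states the results. Sections 5 and 6 prove the two theorems. Section 7 gives the $\sqrt m$ example and Section 8 concludes. The lemmas and corollaries are proved in the Appendix.

*Notation:* A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $\mathbf i=\sqrt{-1}$. For $x=\operatorname{col}\{x_1,\dots,x_m\}$ we write $\|x\|_\infty=\max_i|x_i|$. Matrix norms are induced norms. For a matrix polynomial $Q(\lambda)=\sum_kQ_k\lambda^k$, we put $Q(L)=\sum_kL^k\otimes Q_k$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line.

## 2 Problem Formulation

A *network* is a connected undirected graph on $m$ agents, with self-arcs, together with a symmetric matrix $W$ whose entries are positive on the edges and zero elsewhere. We assume throughout that the rows of $W$ sum to one, and set $L=I-W$. The network is *cubic* if every agent has exactly three neighbors besides itself and all nonzero weights equal $1/4$.

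Agent $i$ knows $A_i\in\mathbb R^{n_i\times n}$ and $b_i\in\mathbb R^{n_i}$. It maintains an estimate $x_i(t)$ of a minimizer of $\frac12\sum_i|A_ix-b_i|^2$. We call the data *$\sigma$-conditioned* if $\|A_i\|\le1$ for all $i$ and every nonzero eigenvalue of
$$\bar H=\frac1m\sum_{i=1}^mA_i'A_i$$
is at least $\sigma$. The least squares solution of minimum norm then has norm at most $\|b\|_\infty/\sigma$, whatever the size of the network.

For a given update, initialization, network and matrices $A_i$, the **overshoot** is
$$\Gamma=\sup_{b\ne0}\ \sup_{t\ge0}\ \frac{\|x(t)\|_\infty}{\|b\|_\infty}.$$
The **problem** is to find how slowly $\Gamma$ can grow with $m$. The lower bounds use only $A_i=I$, for which the solution is the average of the $b_i$.

## 3 Distributed Discrete-Time Updates

Let $c\ge0$, $\bar c>0$ and $a=c+2$. With the gains recommended in [1], the update of that paper can be written as
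$$\begin{aligned}
(aI+\bar cA_i'A_i)\,x_i(t+1)&=x_i(t)+\sum_jw_{ij}\big[(a-1)x_j(t)+z_j(t)-z_i(t)\big]+\bar cA_i'b_i,\\
z_i(t+1)&=z_i(t)+x_i(t+1)-\sum_jw_{ij}x_j(t).
\end{aligned}\tag{1}$$
By Corollary 1 and the proof of Theorem 1 in [1], from every initial state $(x,z)$ converges exponentially, and all $x_i$ tend to the same least squares solution.

Start (1) from zero, and put $X=\sum_t\mu^{-t}x(t)$, $\nu=\mu-1$ and $\bar A=\operatorname{diag}\{A_1,\dots,A_m\}$. Eliminating $z$ gives
$$\big[(L^2+a\nu L+a\nu^2I)\otimes I_n+\bar c\,\nu\mu\,\bar A'\bar A\big]X=\bar c\,\mu\,\bar A'b. \tag{2}$$
Let $r_1,r_2$ satisfy $r_1+r_2=r_1r_2=a$. Then
$$\lambda^2+a\nu\lambda+a\nu^2=(\lambda+r_1\nu)(\lambda+r_2\nu). \tag{3}$$
For $c\ge2$ these numbers are real, and we order them so that $1<r_1\le2\le r_2$.

We compare (1) with two classes of updates. Only their behavior on cubic networks with $A_i=I$ is restricted.

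**Linear updates.** Each agent has a state $s_i$ of any fixed finite dimension, and
$$s(t+1)=Q(L)s(t)+B(L)b,\qquad x(t)=C(L)s(t)+D(L)b. \tag{4}$$
The overshoot is measured from a prescribed initial state $s(0)=S(L)b$. Here $Q,B,C,D,S$ are arbitrary real matrix polynomials that do not depend on the network. This is the polynomial protocol model of [17]. It includes every linear time-invariant rule with a fixed number of broadcasts per step that treats all agents, and all neighbors of an agent, alike.

We call (4) *admissible* if, on every cubic network and for every $b$ and **every** $s(0)$, the state is bounded and all $x_i(t)$ converge to the average of the $b_i$. The bound and the speed may depend on the network.

**Smooth updates.** Both $s_i(t+1)$ and $x_i(t)$ are $C^2$ functions of the pair $(s_i(t),b_i)$ and the corresponding pairs of the three neighbors. These functions are symmetric in the neighbors and are the same for all agents and networks. We call the update *admissible* if, on every cubic network, the state converges exponentially, uniformly for $(s(0),b)$ in bounded sets, and all estimates converge to the average.

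A *rest state* is a vector $s^\circ$ such that $s_i\equiv s^\circ$ is an equilibrium for $b=0$. One always exists, because agents that start in the same state with $b=0$ remain identical and converge.

Update (1) is admissible in both senses.

## 4 Main Result

**Theorem 1.** *Fix an admissible linear update, including its prescribed initialization, and let $\varepsilon>0$. For every sufficiently large $m$ there is a cubic network with at most $m$ agents on which, with $A_i=I$,*
$$\Gamma>m^{\gamma-\varepsilon}.$$

Thus the ability to recover from arbitrary states causes overshoot even when the agents are initialized exactly as the designer intended.

**Corollary 1.** *The conclusion of Theorem 1 holds for every admissible smooth update started at a fixed rest state.*

The next theorem shows that $\gamma$ cannot be increased.

**Theorem 2.** *Fix $c\ge2$, $\bar c>0$, $\varepsilon>0$ and a positive semidefinite matrix $H$. There is a constant $K$ such that, on every network and for all data with $A_i'A_i=H$ for every $i$, update (1) started from zero satisfies*
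$$\Gamma\le Km^{\gamma+\varepsilon}.$$

Section 7 shows that the hypothesis of equal Gram matrices cannot be dropped for (1). It can be dropped for a different update.

**Corollary 2.** *Given $n$ and $0<\sigma\le1$, there is an admissible smooth update with $O(n^2)$ states per agent that has the following properties on every network and for all $\sigma$-conditioned data. From every initial state, all estimates converge exponentially to the least squares solution of minimum norm. From the zero state, $\Gamma\le K(n,\sigma,\varepsilon)\,m^{\gamma+\varepsilon}$ for every $\varepsilon>0$. When $A_i=I$, this bound also holds from a suitable rest state.*

Theorem 1 fails if any one of the following requirements is removed.

- *Recovery from every state.* The iteration $x(t+1)=Wx(t)$, $x(0)=b$, has $\Gamma=1$.
- *Bounded states.* The update $s(t+1)=Ws(t)+b$, $x=b-Ls$, of the type used in [10], finds the average from every state and has $\Gamma=1$ from zero. Its state generally grows linearly.
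- *Independence of the network.* On a fixed network with $A_i=I$ and $c\ge2$, the overshoot of (1) tends to one as $\bar c\to0$. This is shown at the end of Section 6.

Updates that use identifiers or address separate messages to individual neighbors are outside both classes.

## 5 Proof of Theorem 1

By taking all $b_i$ along the first coordinate axis and observing only the first coordinate of $x_i$, we may assume $n=1$. From the prescribed initial state, $x(t)=T_t(L)b$ for scalar polynomials $T_t$. Hence $\Gamma=\sup_t\|T_t(L)\|_\infty$. Taking $b$ to be an eigenvector of $L$, admissibility gives
$$T_t(0)\to1,\qquad T_t(\lambda)\to0 \tag{5}$$
for every nonzero Laplacian eigenvalue $\lambda$ of a cubic network.

For large $|\mu|$, the series $(1-\mu^{-1})\sum_tT_t(\lambda)\mu^{-t}$ equals
$$G(\mu,\lambda)=D(\lambda)+C(\lambda)\big(\mu I-Q(\lambda)\big)^{-1}\big(B(\lambda)+(\mu-1)S(\lambda)\big). \tag{6}$$
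Write $G=N/\Delta$, where $N,\Delta\in\mathbb C[\mu,\lambda]$ are coprime. Since $\Delta$ divides $\det(\mu I-Q(\lambda))$, we may take it monic in $\mu$. We need two lemmas. The first finds an unstable pole at a complex value of $\lambda$, and the second finds networks that imitate this value.

**Lemma 1.** *Let $\pi/4<\varphi<\pi/2$. There is $\psi\in[-\varphi,\varphi]$ such that, for every sufficiently small $\lambda_0\neq0$ with $\arg\lambda_0=\psi$, some $\mu_0$ satisfies*
$$|\mu_0|>1,\qquad\Delta(\mu_0,\lambda_0)=0,\qquad N(\mu_0,\lambda_0)\ne0.$$

**Lemma 2.** *Let $|\psi|<\pi/2$ and $0<g<(1-|\sin\psi|)/2$. For every sufficiently small $\lambda_0\ne0$ with $\arg\lambda_0=\psi$, there is $K$ with the following property. For each integer $k\ge2$ there are a cubic network with at most $K2^k$ agents and a complex vector $f$ such that*
$$\|f\|_\infty\ge1,\qquad\|(L-\lambda_0I)f\|_\infty\le K2^{-gk}.$$

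Assume without loss of generality that $\varepsilon<\gamma$. Since $\gamma=(1-\sin(\pi/4))/2$, we can choose $\varphi\in(\pi/4,\pi/2)$ and $g$ with
$$\gamma-\varepsilon<g<\frac{1-\sin\varphi}2.$$
Fix $\psi,\lambda_0,\mu_0$ for which both lemmas apply. Consider the $k$th network of Lemma 2, and rescale $f$ so that $\|f\|_\infty=1$. The constants below are independent of $k$.

Put $E=(1-\mu_0^{-1})\sum_t\mu_0^{-t}T_t(L)$. Then
$$\|E\|_\infty\le\frac{|\mu_0-1|}{|\mu_0|-1}\,\Gamma.$$
At each eigenvalue of $L$, the series defining $G$ converges for all $|\mu|>1$ by (5). Analytic continuation in $\mu$ and diagonalization of $L$ therefore give
$$N(\mu_0,L)=E\,\Delta(\mu_0,L). \tag{7}$$

For any fixed polynomial $P$, the difference $P(\lambda)-P(\lambda_0)$ is divisible by $\lambda-\lambda_0$. Since $\|L\|_\infty\le2$, it follows that $\|P(L)f-P(\lambda_0)f\|_\infty\le K2^{-gk}$. Applying (7) to $f$ now yields
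$$0<|N(\mu_0,\lambda_0)|\le K(1+\Gamma)2^{-gk}.$$
Thus $\Gamma\ge\kappa2^{gk}-1$. Given $m$, take the largest $k$ for which the size bound in Lemma 2 is at most $m$. Then $\Gamma\ge\kappa m^g-1$, which exceeds $m^{\gamma-\varepsilon}$ for large $m$. ∎

## 6 Proof of Theorem 2

Update (1) decouples along an orthonormal eigenbasis of $H$. Let $Hv=\eta v$ with $|v|=1$. If $\eta=0$, then $A_iv=0$ and the corresponding components remain zero. Otherwise put $h=\bar c\eta$ and $\beta_i=v'A_i'b_i/\eta$, so that $|\beta_i|\le|b_i|/\sqrt\eta$. By (2), the vector with entries $v'x_i(t)$ equals $T_t(L)\beta$, where
$$T_t(\lambda)=\frac h{a+h}\sum_{j=0}^{t-1}\mu_1^j\mu_2^{t-1-j} \tag{8}$$
and $\mu_1,\mu_2$ are the roots of
$$(a+h)(\mu-1)^2+(a\lambda+h)(\mu-1)+\lambda^2=0. \tag{9}$$
We will bound $T_t(L)$ on $\ell^p$ for every $2\le p<1/\gamma$. Define
$$\Omega_\theta=\{\lambda:\ |\arg\lambda|\le\theta,\ |1-\lambda|\le1\},$$
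where sectors are understood to contain zero.

**Lemma 3.** *Let $2\le p<\infty$ and $\theta=\arcsin(1-2/p)$. On every network, $\|(\lambda I-L)^{-1}\|_p\le1/\operatorname{dist}(\lambda,\Omega_\theta)$ for all $\lambda\notin\Omega_\theta$.*

**Lemma 4.** *If $a\ge4$, $h>0$ and $0\ne\lambda\in\Omega_{\pi/4}$, then both roots of (9) lie in the open unit disk.*

Fix $2\le p<1/\gamma$. Then $\theta=\arcsin(1-2/p)<\pi/4$, and we choose $\theta_1\in(\theta,\pi/4)$. Near $\lambda=0$, the roots of (9) are simple and satisfy
$$\mu_1=1-\frac{\lambda^2}h+O(\lambda^3),\qquad\mu_2=\frac a{a+h}+O(\lambda).$$
The sum in (8) equals $(\mu_1^t-\mu_2^t)/(\mu_1-\mu_2)$. Hence there is $r_0\in(0,1)$ such that, for $t\ge1$,
$$|T_t(\lambda)|\le K\quad\text{if }|\lambda|\le r_0/\sqrt t. \tag{10}$$
Because $\cos2\theta_1>0$, we can also arrange that
$$|T_t(\lambda)|\le Ke^{-\kappa t|\lambda|^2} \tag{11}$$
whenever $|\lambda|\le r_0$ and $|\arg\lambda|\le\theta_1$.

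Let $\Omega^+=\{|\arg\lambda|\le\theta_1,\ |1-\lambda|\le1+\delta\}$. By Lemma 4 and compactness, for small $\delta>0$ both roots have modulus bounded by a constant less than one on $\Omega^+\cap\{|\lambda|\ge r_0\}$. By (8), inequality (11) then holds throughout $\Omega^+$, after adjusting the constants.

Let $\mathcal C_t$ be the boundary of $\Omega^+\cup\{|\lambda|\le r_0/\sqrt t\}$. It surrounds the spectrum of $L$, and $\operatorname{dist}(\lambda,\Omega_\theta)\ge\kappa|\lambda|$ on it. Cauchy's formula and Lemma 3 give
$$\|T_t(L)\|_p\le K\int_{\mathcal C_t}|T_t(\lambda)|\frac{|d\lambda|}{|\lambda|}.$$
By (10) and (11), the two circular arcs contribute a bounded amount. The two straight segments contribute at most
$$K\int_{r_0/\sqrt t}^\infty e^{-\kappa tr^2}\frac{dr}r,$$
which is finite and independent of $t$. Since $T_0=0$, we have $\|T_t(L)\|_p\le K$ for all $t$ and all networks. Consequently
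$$\|T_t(L)\beta\|_\infty\le K\|\beta\|_p\le Km^{1/p}\|\beta\|_\infty.$$
Choose $p$ with $1/p<\gamma+\varepsilon$ and sum over the eigenbasis of $H$. ∎

Formula (8) also proves the claim about tuning in Section 4. We have $T_t(0)=1-(a/(a+h))^t$. At a fixed eigenvalue $\lambda\in(0,2]$, the roots tend to $1-\lambda/r_j\in(-1,1)$ as $h\to0$, so $\sup_t|T_t(\lambda)|=O(h)$. On a fixed network with $A_i=I$, it follows that $\Gamma\to1$.

## 7 Example

Consider a ring of $m=4M$ agents, labeled $-2M,\dots,2M-1$, with all nonzero weights equal to $1/3$. Each agent knows one equation in two unknowns:
$$A_j=[\,0\ \ 1\,]\quad\text{for }-M\le j<M,\qquad A_j=[\,1\ \ 0\,]\quad\text{otherwise}.$$
Here $\bar H=I/2$, so the problem has condition number one.

**Proposition 1.** *For every fixed $c\ge0$ and $\bar c>0$, update (1) started from zero satisfies $\Gamma\ge\kappa\sqrt m$ on these rings for all large $M$.*

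*Proof.* Put $\nu=1/(3M^2)$, $\mu=1+\nu$ and $P=L^2+a\nu L+a\nu^2I$. Let $f$ collect the first coordinates of $(1-\mu^{-1})\sum_t\mu^{-t}x(t)$. This is a convex combination of the iterates, so $\|f\|_\infty\le\Gamma\|b\|_\infty$.

By (2), $f$ is the unique solution of $(P+\bar c\nu\mu Z)f=\bar c\nu Zb$. Here $Z$ is diagonal, with entry zero for $-M\le j<M$ and one otherwise. Hence any real $f$ with $(Pf)_j=0$ for $|j|\le M$ is produced by the data
$$b=Z\big(\mu f+(\bar c\nu)^{-1}Pf\big). \tag{12}$$

For $l=1,2$, let $k_l=2M\operatorname{arsinh}\big(\sqrt{r_l}/(2M)\big)$, using principal branches. Then $k_l\to\sqrt{r_l}$, and the sequences $e^{\pm k_lj/M}$ satisfy the recurrence $(L+r_l\nu I)f=0$. Set
$$F(y)=\begin{cases}\cosh(k_1y)\cosh k_2-\cosh(k_2y)\cosh k_1,&c\ne2,\\ y\sinh(k_1y)\cosh k_1-\cosh(k_1y)\sinh k_1,&c=2.\end{cases}$$
For $c<2$ the numbers $k_1,k_2$ are conjugate, and we divide $F$ by $\mathbf i$ to make it real. By (3), the sequence $F(j/M)$ satisfies the recurrence $Pf=0$. Also $F(\pm1)=0$, and each derivative of $F$ is bounded on $[-2,2]$ uniformly in $M$.

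The limit of $F(0)$ is nonzero. This is immediate for $c\ge2$. For $c<2$ it follows because $\sqrt{r_1}\pm\sqrt{r_2}$ are nonzero and have modulus less than $2\pi$.

Fix a smooth function $\chi$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$, and let
$$f_j=F(j/M)\,\chi\big((|j|-M)/\sqrt M\big).$$
Then $(Pf)_j=0$ for $|j|\le M$. For $|j|\ge M-2$, the $l$th derivative of this expression with respect to $j$ is $O(M^{-(l+1)/2})$ for $0\le l\le4$. For $|j|\ge M$ we therefore have
$$f_j=O(M^{-1/2}),\qquad(Lf)_j=O(M^{-3/2}),\qquad(L^2f)_j=O(M^{-5/2}).$$
Equation (12) gives $\|b\|_\infty=O(M^{-1/2})$, whereas $|f_0|\ge\kappa$. ∎

## 8 Conclusion

On well-conditioned problems, the worst-case overshoot of the algorithm of [1] is at least of order $\sqrt m$. A smooth update with more memory and a known conditioning bound reduces it to $m^{\gamma+o(1)}$. No admissible linear or smooth update achieves a smaller exponent, even for averaging on networks of degree three. For equal Gram matrices and $c\ge2$, the original algorithm already has the optimal exponent. It remains open whether a linear update with $O(n)$ states per agent can attain $\gamma$ for all $\sigma$-conditioned data.

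## Appendix

### Proof of Lemma 1

If all agents have the same state and the same datum, they follow (4) with $L$ replaced by zero. Admissibility implies that $Q(0)$ is power-bounded, so its eigenvalue one, if present, is semisimple. The spectral projection associated with the eigenvalues near one is analytic in $\lambda$. After an analytic change of basis near $\lambda=0$ [18, Chapter II], we have
$$Q(\lambda)=\operatorname{diag}\{Q_1(\lambda),\ I-\lambda Q_2(\lambda)\},$$
where $Q_1,Q_2$ are analytic and $I-Q_1(0)$ is invertible. Partition $B,C,S$ accordingly.

At $\lambda=0$, the second block of the state integrates $B_2(0)$ times the common datum. Boundedness forces $B_2(0)=0$. With zero data, any initial state in the second block stays constant and must give output zero. Hence $C_2(0)=0$.

Let $G_1$ be the part of (6) contributed by $D$ and the first block. It is analytic near $(1,0)$ and agrees with $G$ when $\lambda=0$. By (5) and Abel's theorem, $G_1(1,0)=1$. Substituting $\mu=1+\lambda w$ gives
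$$G(1+\lambda w,\lambda)=G_1(1+\lambda w,\lambda)+C_2(\lambda)\big(wI+Q_2(\lambda)\big)^{-1}\Big(\frac{B_2(\lambda)}\lambda+wS_2(\lambda)\Big).$$
For every sufficiently small fixed $\delta>0$, the matrix $wI+Q_2(0)$ is invertible on $|w|=\delta$. The right side therefore tends to one, uniformly on this circle, as $\lambda\to0$.

The product of a $k$-cycle with an edge is a cubic network with eigenvalue $\lambda_k=(1-\cos(2\pi/k))/2$, which tends to zero. By (5) and Abel's theorem, the rational function $G(\cdot,\lambda_k)$ is regular at $\mu=1$ and vanishes there. Its mean over the circle $|\mu-1|=\delta\lambda_k$ tends to one. For large $k$ it must therefore have a pole inside this circle, and so $\Delta(\cdot,\lambda_k)$ has a root with
$$0<|\mu-1|<\delta\lambda_k.$$

Near $\lambda=0$, the roots of the monic polynomial $\Delta(\cdot,\lambda)$ are given by finitely many convergent Puiseux series. Since $\delta$ is arbitrarily small, one of them has the form
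$$\mu(\lambda)=1-\alpha\lambda^\tau+o(|\lambda|^\tau),\qquad\alpha\ne0,\quad\tau>1\text{ rational}.$$

If $\tau\ge2$, the angles $\tau\psi$ with $|\psi|\le\varphi$ cover an interval longer than $\pi$. Some such $\psi$ gives $\operatorname{Re}(\alpha e^{\mathbf i\tau\psi})<0$.

If $1<\tau<2$, choose $\psi\in[-\varphi,\varphi]$ with $\operatorname{Re}(\alpha e^{\mathbf i\tau\psi})\ne0$. The conjugate Puiseux series are also roots. Their leading coefficients $\alpha e^{2\pi\mathbf ij\tau}$ sum to zero over a period in $j$, so one of them gives a negative real part.

In both cases some root has real part greater than one for all small $\lambda$ on the ray $\arg\lambda=\psi$. Coprime polynomials in two variables have only finitely many common zeros. Hence $N$ does not vanish at this root when $\lambda\ne0$ is small enough. ∎

### Proof of Lemma 2

Put $\Lambda=\frac12e^{\mathbf i\psi}\cos\psi$, and define $\eta>0$ by $4\lambda_0=\eta^2\Lambda$.

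*A continuous model.* Let
$$Y(w)=\begin{bmatrix}0&1/w\\-\Lambda w&0\end{bmatrix},$$
and let $U$ solve $dU/dy=Y(e^y)U$ with $U(0)=I$. The roots of $\xi^2-\xi+\Lambda=0$ are $\xi_\pm=(1\pm\mathbf ie^{\mathbf i\psi})/2$. They give two independent solutions $\operatorname{col}\{e^{-\xi y},-\xi e^{(1-\xi)y}\}$. Consequently
$$M_0=\operatorname{diag}\{1,\tfrac12\}\,U(\ln2)$$
has eigenvalues $2^{-\xi_\pm}$. Its spectral radius is $2^{-(1-|\sin\psi|)/2}$, which is less than $2^{-g}$.

For $0\le y\le\ln2$ we have
$$Y(e^y)=\alpha_1(y)Y(1)+\alpha_2(y)Y(2), \tag{13}$$
with nonnegative coefficients $\alpha_1=(4e^{-y}-e^y)/3$ and $\alpha_2=2(e^y-e^{-y})/3$. We will imitate the width $e^y$ by alternating between the widths one and two.

*The network.* Let $q=\lceil\eta^{-1/2}\rceil$ and $\delta=(\ln2)/q$. For each $l=0,\dots,q-1$, form a block of $2+\lfloor\delta\alpha_1(l\delta)/\eta\rfloor$ ones followed by $2+\lfloor\delta\alpha_2(l\delta)/\eta\rfloor$ twos. Concatenate the blocks into a word $\omega_1\cdots\omega_\ell$. Put $R=k\ell$ and
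$$e_{j\ell+r}=2^{j+1}\omega_r\qquad(0\le j<k,\ 1\le r\le\ell).$$
Take layers $V_0,\dots,V_R$ of sizes
$$v_0=e_1/2=1,\qquad v_r=\min\{e_r,e_{r+1}\}\quad(0<r<R),\qquad v_R=e_R/2.$$
Join $V_{r-1}$ to $V_r$ by $e_r$ edges, distributed evenly over the vertices on each side.

Every run of equal values of $e_r$ has length at least two. Thus one of the two layers has exactly $e_r$ vertices, and no edge is repeated. Consecutive values of $e_r$ have ratio $1/2$, $1$ or $2$, so all degrees are two or three. Every vertex is connected to the single vertex of $V_0$.

Take two copies of this graph and join the two copies of each vertex of degree two. Adding self-arcs and weights $1/4$ gives a cubic network with at most $K2^k$ agents.

*The vector.* Let $f$ take the value $f_r$ on both copies of $V_r$. Edges between the copies then contribute nothing to $Lf$. Set $f_0=1$, and determine $f_1,\dots,f_R$ successively by requiring $Lf=\lambda_0f$ on $V_0,\dots,V_{R-1}$. With $J_r=e_r(f_r-f_{r-1})$, the equations for $0<r<R$ read
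$$J_{r+1}=J_r-\eta^2\Lambda v_rf_r,\qquad f_{r+1}=f_r+J_{r+1}/e_{r+1}.$$

For $j\ge1$ and $j\ell\le r\le(j+1)\ell$, use the coordinates $\operatorname{col}\{f_r,J_r/(2^{j+1}\eta)\}$. A step with letter $\omega$ then has matrix $I+\eta Y(\omega)+O(\eta^2)$. The only exception is the first step of a run of twos, whose matrix is $I+O(\eta)$. None of these matrices depends on $j$.

A block has $O(\delta/\eta)$ steps, and $\eta=O(\delta^2)$. By (13), the product over block $l$ is therefore
$$I+\delta Y(e^{l\delta})+O(\delta^2),$$
uniformly in $l$. By the convergence of Euler's method, the product over the whole word tends to $U(\ln2)$ as $\eta\to0$. Passing to the coordinates of the next period halves the second coordinate. Thus the transition matrix $M_\eta$ from one period to the next tends to $M_0$.

For every sufficiently small $\eta$, the spectral radius of $M_\eta$ is less than $2^{-g}$, and so $\|M_\eta^{k-1}\|\le K2^{-gk}$. The values at $r=\ell$ do not depend on $k$, and $e_R=2^{k+1}$. It follows that
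$$|f_R|+|f_R-f_{R-1}|\le K2^{-gk}.$$
The vector $(L-\lambda_0I)f$ vanishes except on the copies of $V_R$, where it equals $(f_R-f_{R-1})/2-\lambda_0f_R$. ∎

### Proof of Lemma 3

The sector estimate is known [12, 13], and we include its short proof. Let $F(\zeta)=|\zeta|^{p-2}\bar\zeta$. For $\zeta,d\ne0$, the real directional derivative satisfies
$$d\cdot DF(\zeta)[d]=\frac p2|\zeta|^{p-2}|d|^2\Big[1+\Big(1-\frac2p\Big)\frac{\bar\zeta d}{\zeta\bar d}\Big].$$
This lies in the convex sector $|\arg\lambda|\le\theta$. Integrating along a segment shows that $(\zeta_1-\zeta_2)(F(\zeta_1)-F(\zeta_2))$ lies in the same sector.

If $\|f\|_p=1$, the number
$$\zeta_f=\sum_i(Lf)_iF(f_i)=\frac12\sum_{i,j}w_{ij}(f_i-f_j)\big(F(f_i)-F(f_j)\big)$$
therefore lies in this sector too. Hölder's inequality gives $|1-\zeta_f|\le\|Wf\|_p\le1$, so $\zeta_f\in\Omega_\theta$. It also gives $\|(\lambda I-L)f\|_p\ge|\lambda-\zeta_f|$, which proves the lemma. ∎

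### Proof of Lemma 4

By conjugation, assume $\psi=\arg\lambda\in[0,\pi/4]$. The condition $|1-\lambda|\le1$ means $\operatorname{Re}(1/\lambda)\ge1/2$. Suppose (9) has a root with $|\mu|\ge1$. Since $\lambda\ne0$, we have $\mu\ne1$, and $u=1/(\mu-1)$ satisfies $\operatorname{Re}u\ge-1/2$. The numbers
$$u_0=u+1,\qquad u_1=u+r_1/\lambda,\qquad u_2=u+r_2/\lambda$$
have positive real parts. Let $\theta_0,\theta_1,\theta_2\in(-\pi/2,\pi/2)$ be their arguments. Equation (9) becomes $\lambda^2u_1u_2/u_0=-h$. Therefore
$$\Theta=2\psi+\theta_1+\theta_2-\theta_0$$
is an odd multiple of $\pi$. We show instead that $|\Theta|<\pi$.

If $\operatorname{Im}u\le0$, all three arguments lie in $(-\pi/2,0]$, and $|\Theta|<\pi$ follows.

Suppose $\operatorname{Im}u>0$. Since $r_2\ge2$, we have $\operatorname{Re}u_2\ge\operatorname{Re}u_0$ and $\operatorname{Im}u_2\le\operatorname{Im}u_0$. Thus $\theta_2\le\theta_0$, and $\Theta\le2\psi+\theta_1<\pi$. Moreover,
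$$\operatorname{Re}u_2\ge\tfrac12r_2\operatorname{Re}(1/\lambda),\qquad\operatorname{Im}u_2\ge-r_2\operatorname{Re}(1/\lambda)\tan\psi.$$
Hence $\theta_2\ge-\arctan(2\tan\psi)\ge-2\psi$, and $\Theta\ge\theta_1-\theta_0>-\pi$. ∎

### Proof of Corollary 1

Linearize the update at the rest state and $b=0$. By symmetry, the derivatives with respect to the three neighbors agree. The linearization thus has the form (4), with $S=0$ and coefficients independent of the network. Its estimate at time $t$ is the limit, as $\delta\to0$, of $\delta^{-1}$ times the nonlinear estimate for data $\delta b$. Its overshoot is therefore at most that of the smooth update. By Theorem 1, it suffices to show that the linearization is admissible.

Fix a cubic network. Let $\Phi$ be the update map on $v=(s-\mathbf 1\otimes s^\circ,b)$, with $b$ held constant. Put $J=D\Phi(0)$ and $\Pi(v)=\lim_t\Phi^t(v)$. By assumption, $|\Phi^t(v)-\Pi(v)|\le K\rho^t$ near zero, for some $0<\rho<1$.

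Let $r$ be the larger of one and the spectral radius of $J$. Choose $\alpha\in(r,r/\sqrt\rho)$ and a norm with $\|J\|<\alpha$. Near zero,
$$\|\Phi(v)\|\le\alpha\|v\|,\qquad\|\Phi(v)-Jv\|\le K\|v\|^2.$$
Fix any $v$ and put $\delta_t=\alpha^{-t}\rho^{t/2}$. For large $t$, the first $t+1$ iterates of $\delta_tv$ stay in this neighborhood. For $\tau\in\{t,t+1\}$, summing the linearization errors gives
$$\|\Phi^\tau(\delta_tv)-\delta_tJ^\tau v\|\le K\sum_{j<\tau}\alpha^{\tau-1-j}\delta_t^2\alpha^{2j}\le K\delta_t^2\alpha^{2t}.$$
It follows that
$$\Big\|J^\tau v-\frac{\Pi(\delta_tv)}{\delta_t}\Big\|\le K\Big(\delta_t\alpha^{2t}+\frac{\rho^t}{\delta_t}\Big)\le K(\alpha\sqrt\rho)^t. \tag{14}$$

In particular, $J^t(J-I)v=O((\alpha\sqrt\rho)^t)$ for every $v$. If $r>1$, this contradicts $\alpha\sqrt\rho<r$. Hence $r=1$ and $\alpha\sqrt\rho<1$, so $J^tv$ converges to some $v_\infty$. By (14), $\Pi(\delta_tv)/\delta_t\to v_\infty$ as well.

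Let $\Xi(v)$ be the vector of estimates minus the correct average. It vanishes at zero and at every $\Pi(\delta_tv)$. Dividing by $\delta_t$ and passing to the limit gives $D\Xi(0)v_\infty=0$. Thus the linearized state converges from every initial value, and its estimates tend to the average. ∎

### Proof of Corollary 2

The agents run scalar copies of (1), with coefficient $1$ in place of $A_i$ and with $c=2$, $\bar c=1$. They run one copy for each entry of $A_i'b_i$ and one for each upper triangular entry of $A_i'A_i$, using that entry as the right-hand side. The outputs form a vector $\hat g_i(t)$ and a symmetric matrix $\hat H_i(t)$. From every initial state, these converge exponentially to $\bar g=\frac1m\sum_iA_i'b_i$ and $\bar H$.

Choose a smooth function $\Psi:\mathbb R\to[0,2/\sigma]$ with $\Psi(y)=1/y$ for $y\ge\sigma$, and set
$$x_i(t)=\Psi(\hat H_i(t))\,\hat g_i(t),$$
where $\Psi$ acts on the eigenvalues. This output is a smooth function of the state, and the state follows convergent affine dynamics. Since $\bar g$ lies in the range of $\bar H$, the limit $\Psi(\bar H)\bar g$ is the least squares solution of minimum norm. In particular, the update is admissible.

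If the copies producing $\hat g_i$ start from zero, Theorem 2 gives
$$|x_i(t)|\le\frac2\sigma|\hat g_i(t)|\le\frac{2\sqrt n}\sigma Km^{\gamma+\varepsilon}\|b\|_\infty,$$
whatever the initial states of the other copies. This covers the zero state. When $A_i=I$, it also covers the rest state with $\hat H_i=I$ and all other variables zero. ∎
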